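\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}
\newcommand{\ep}{\epsilon}
\newcommand{\SP}{\Sigma_{\rm P}}
\newcommand{\cS}{\mathcal S}

\begin{document}
\begin{frontmatter}
\title{Optimal insertion protocols in a queuing model of axonal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synapses receive their resources in discrete vesicles, so their stocks fluctuate. Bressloff calculated the synaptic Fano factors for noninteracting motor particles that are inserted periodically, drift and diffuse along a one-dimensional axon, and each deliver $C$ resources that degrade at rate $\gamma$. For the same model, we obtain sharp lower bounds on the time-averaged Fano factors over causal insertion protocols. Without feedback, periodic insertion is exactly optimal at every rate. With arbitrary feedback, the Fano factors of any $m$ synapses sum to at least $(m-1)(C+1)/2$, which is sharp as $\gamma\to0$. Our main result is that, as the permitted insertion rate $\lambda$ tends to infinity with all other parameters fixed, the least Fano factor attainable at distance $x$ from the soma is asymptotic to
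\[
\frac{2(C+1)\gamma x^2}{\pi D\ln(\lambda/\gamma)},
\]
where $D$ is the diffusivity. We also find the leading-order optimum when the Fano factors of more proximal synapses are subject to large upper limits. In particular, these Fano factors must grow exponentially in the reciprocal of the one being suppressed, whatever the insertion rate.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many of the proteins used by a synapse are made in the soma and carried along the axon by molecular motors. The travel time of each motor-cargo complex (particle) is random, as are its destination and the lifetimes of the proteins that it delivers. The soma can, however, choose when to release particles. It is natural to ask how steady it can keep the synaptic stocks by this means.

Bressloff \cite{B21}, building on a model of cytoneme transport \cite{KB19}, treated each synapse as an infinite-server queue. Let $J_k(t)$ be the probability flux of one particle into the $k$th synapse and $\pi_k$ its integral. Suppose that a vesicle holds $C$ resources, each degrading at rate $\gamma$. The main result of \cite{B21} is that periodic insertion gives the Fano factor
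\begin{equation}\label{S0}
\Sigma_k^0=\SP-\frac{C}{2\pi_k}\int_0^\infty\!\!\int_0^\infty \e^{-\gamma|t-t'|}J_k(t)J_k(t')\,dt\,dt',\qquad \SP=\frac{C+1}{2}.
\end{equation}
This expression does not involve the insertion rate, and it obeys
\begin{equation}\label{oldbounds}
\SP-C\pi_k/2\le\Sigma_k^0\le\SP .
\end{equation}
That paper also gives an implicit variance formula for renewal insertion. It leaves aside batch insertion and finite motor pools, the latter because insertion then depends on the fate of earlier particles.

Subsequent queuing studies have considered targets with finitely many servers \cite{GB25} and Poisson insertion of mortal searchers \cite{GLB26}. Feedback regulation of trafficking has been studied deterministically \cite{AOF19}. For well-mixed reaction networks, Lestas, Vinnicombe and Paulsson \cite{LVP10} showed that fixed delays and finite signaling rates limit noise suppression. There are also trade-offs between the Fano factors of species that regulate one another but not themselves \cite{Y19,RKH25,A26}. Those results allow each species its own production rate, whereas synapses share one supply. The closest work on feedback through a \emph{random} delay is that of Stolyar and Wang \cite{SW18}. They proved that, for exponentially distributed delivery times, an inventory with demand rate $\lambda$ can be held within $o(\sqrt\lambda)$ of its set point. None of these studies determines the least noise attainable through diffusive transport.

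Our aim is to extend (\ref{S0}) and (\ref{oldbounds}) from periodic insertion to all causal protocols of finite positive rate, including those that observe every particle and every resource. We keep the transport model of \cite{B21} and measure fluctuations by long-run time averages. There are three results.
\begin{enumerate}
\item[(i)] Among protocols without feedback that have a given mean rate, periodic insertion minimizes all the Fano factors simultaneously. The minimum exceeds $\Sigma_k^0$ by an explicit term that vanishes at high rates (Theorem \ref{thm1}).
\item[(ii)] Under feedback the lower bound (\ref{oldbounds}) fails. It is replaced by $\sum_{k\in\cS}\Sigma_k\ge(|\cS|-1)\SP$ for every set $\cS$ of synapses, which is sharp as $\gamma\to0$ (Theorem \ref{thm2}).
\item[(iii)] The least Fano factor of the $k$th synapse is asymptotic to $(C+1)\gamma\tau$ as the limits imposed on the insertion rate and on the noise at more proximal synapses tend to infinity, with the model parameters fixed. Here $\tau$ is an explicit effective delay (Theorem \ref{thm3}). If only the rate is limited, by $\lambda$, then $\tau=2x_k^2/[\pi D\ln(\lambda/\gamma)]$, where $x_k$ is the position of the synapse and $D$ the diffusivity.
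\end{enumerate}

Several of our tools come from other fields. Result (i) treats variance minimization as a ground-state problem, as in \cite{TS03}, and uses the universal optimality of the integer lattice \cite{VN79,CK07}. Result (ii) cancels a common input, in the manner of dual-reporter experiments \cite{E02}. Result (iii) uses outer functions and internal models, which are standard in linear filtering and control \cite{SBG97,GM82}; see \cite{HT16} for a biochemical application of optimal filtering. We make no linear noise approximation.

Section 2 describes the model and estimates the single-particle fluxes. Section 3 derives moment formulas that remain valid under feedback. Results (i) and (ii) are proved in section 4 and result (iii) in section 5. Section 6 discusses their scope.

\section{Axonal transport model}

\subsection{Single particle model}

The axon carries synaptic targets at $0<x_1<\dots<x_M<L$. As in \cite{B21}, the probability density of a particle inserted at time zero satisfies
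\begin{equation}\label{FP}
\frac{\partial p}{\partial t}=-v\frac{\partial p}{\partial x}+D\frac{\partial^2p}{\partial x^2}-\kappa\sum_{k=1}^M\delta(x-x_k)p,\qquad p(x,0)=\delta(x),
\end{equation}
with reflection at $x=0$ and absorption at $x=L$. We take $v\ge0$ and $D,\kappa>0$. The flux into target $k$ is $J_k(t)=\kappa p(x_k,t)$, and $\pi_k=\wt J_k(0)$, where a tilde denotes a Laplace transform. A captured particle deposits $C\ge1$ resources, which have independent exponential lifetimes of rate $\gamma>0$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on these model parameters, unless a subscript indicates otherwise.

The life history of a particle is a Markov process $Z(a)$ indexed by its age $a$. It records the position before capture, and the target and number of surviving resources afterwards. Let $n_k(a)=n_k(a;Z)$ be the number of its resources present in target $k$, with $n_k(a)=0$ for $a<0$. Then
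\begin{equation}\label{h}
h_k(a):=\E[n_k(a)]=C\int_0^a\e^{-\gamma(a-t)}J_k(t)dt,\qquad \wt h_k(s)=\frac{C\wt J_k(s)}{s+\gamma}.
\end{equation}
We use two standard properties of diffusion on an interval. The exit time has an exponential tail, so $h_k(a)\le K\e^{-ca}$. The transition density is at most $Kt^{-1/2}$ for $t\le1$, so the probability of capture within a time $a\le1$ is at most $K\sqrt a$ from any starting point.

Let $y(x,s)$ solve
\[
Dy''=\Big(s+\frac{v^2}{4D}\Big)y+\kappa\sum_l\delta(x-x_l)y,\qquad y(L,s)=0,\quad y'(L,s)=-1 .
\]
Laplace transforming (\ref{FP}) and removing the factor $\e^{vx/2D}$ gives
\begin{equation}\label{Jy}
\wt J_k(s)=\kappa\e^{vx_k/2D}\frac{y(x_k,s)}{\mathcal D(s)},\qquad \mathcal D(s)=\frac v2y(0,s)-Dy'(0,s).
\end{equation}
With $q^2=s/D+v^2/4D^2$, we have the finite recursion
\begin{equation}\label{rec}
y(x,s)=\frac{\sinh q(L-x)}{q}+\frac\kappa D\sum_{x_l>x}\frac{\sinh q(x_l-x)}{q}\,y(x_l,s).
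\end{equation}
Thus $\mathcal D$ and $y(x_k,\cdot)$ are entire functions of order at most $1/2$. Their zeros $-\alpha_n$ and $-\beta_n$ are simple, by the usual Green's identity of Sturm--Liouville theory. The $\alpha_n$ are the eigenvalues, in increasing order, of the form
\[
\int_0^L\Big(D|w'|^2+\frac{v^2}{4D}|w|^2\Big)dx+\frac v2|w(0)|^2+\kappa\sum_l|w(x_l)|^2,\qquad w(L)=0 .
\]
The $\beta_n$ are those of its restriction to functions vanishing on $[0,x_k]$. The min-max principle and Hadamard's factorization theorem therefore yield
\begin{equation}\label{prod}
\wt J_k(s)=\pi_k\prod_{n\ge1}\frac{1+s/\beta_n}{1+s/\alpha_n},\qquad 0<\alpha_n\le\beta_n,\quad \pi_k>0 .
\end{equation}

For $\re s\ge0$ the principal root satisfies $\re q\ge|q|/\sqrt2$. As $|s|\to\infty$ in this half-plane, downward induction on $k$ in (\ref{rec}) gives
\[
y(x_k,s)=\frac{\e^{q(L-x_k)}}{2q}\big[1+O(1/q)\big],\qquad \mathcal D(s)=\frac D2\e^{qL}\big[1+O(1/q)\big].
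\]
Moreover $q-\sqrt{s/D}\to0$, and by (\ref{prod}) the closed half-plane contains no zero or pole of $\wt J_k$. Hence
\begin{equation}\label{Jest}
c\le(1+|s|)^{1/2}\,\e^{x_k\re\sqrt{s/D}}\,|\wt J_k(s)|\le K,\qquad \re s\ge0 .
\end{equation}

\subsection{Insertion protocols}

The axon is initially empty. Let $Z_1,Z_2,\dots$ be independent life histories, and let $\xi$ be an independent source of randomness. A \emph{protocol} is a sequence of insertion times $0\le t_1\le t_2\le\dots\le\infty$. Each $t_j$ must be a stopping time for the filtration generated by $\xi$ and the states $Z_i(t-t_i)$ of the particles $i<j$, a particle not yet inserted being assigned a dummy state. This covers renewal insertion, batches, finite pools with recycling, and nonlinear feedback with memory. A protocol is \emph{open-loop} if the $t_j$ depend only on $\xi$.

Let $\mathcal F_t$ be generated by $\xi$ and the states of all particles up to time $t$. Induction on the particle label gives two properties.
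\begin{enumerate}
\item[(P1)] The times $t_1,\dots,t_j$ are determined by $(\xi,Z_1,\dots,Z_{j-1})$, which is independent of $Z_j$.
\item[(P2)] For each $j$, the history $\mathcal F_t$ is determined by $\xi$, by $(Z_i)_{i\ne j}$, and by $Z_j$ stopped at age $(t-t_j)_+$.
\end{enumerate}

Let $I(t)$ count the insertions in $[0,t]$. The content of target $k$ is $N_k(t)=\sum_jn_k(t-t_j;Z_j)$. Since a steady state need not exist, we use the discounted averages
\[
\langle Y\rangle_\ep=2\ep\int_0^\infty\e^{-2\ep t}\E[Y(t)]dt,\qquad \lambda_\ep=2\ep\,\E\sum_j\e^{-2\ep t_j},
\]
and set $\Var_\ep[Y]=\langle Y^2\rangle_\ep-\langle Y\rangle_\ep^2$. The insertion rate and Fano factors are
\begin{equation}\label{Fano}
\lambda=\limsup_{\ep\to0}\lambda_\ep,\qquad \Sigma_k=\limsup_{\ep\to0}\frac{\Var_\ep[N_k]}{\langle N_k\rangle_\ep}.
\end{equation}
Every protocol is required to satisfy $\liminf\lambda_\ep>0$ and $\lambda<\infty$. If the first two moments of $N_k(t)$ converge, or their time averages do, then (\ref{Fano}) is the usual ratio of variance to mean.

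\section{Infinite-server queues with feedback}

\subsection{Moments under an arbitrary protocol}

Feedback rules out a renewal equation, so we instead write
\begin{equation}\label{dec}
N_k=B_k+W_k,\qquad B_k(t)=\sum_jh_k(t-t_j).
\end{equation}
By (P1), the terms $n_k(t-t_j;Z_j)-h_k(t-t_j)$ of $W_k(t)$ are martingale differences in $j$. In particular,
\begin{equation}\label{mean}
\langle N_k\rangle_\ep=\langle B_k\rangle_\ep=\lambda_\ep\wt h_k(2\ep).
\end{equation}

Put $s=\ep+\ii\omega$. A particle captured by target $k$ at age $\mathcal T$, whose resources have lifetimes $S_1,\dots,S_C$, has $\wt n_k(s)=\e^{-s\mathcal T}\sum_d(1-\e^{-sS_d})/s$. It contributes nothing to the other targets. Averaging over $\mathcal T$ and the $S_d$ gives
\begin{equation}\label{nn}
\E\big[\wt n_k(s)\overline{\wt n_l(s)}\big]=\delta_{kl}\frac{\Gamma_\ep\wt J_k(2\ep)}{|s+\gamma|^2},\qquad \Gamma_\ep=C(C-1)+2C\frac{\gamma+\ep}{\gamma+2\ep}.
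\end{equation}
Note that $\Gamma_\ep\to C(C+1)$. By orthogonality of martingale differences,
\begin{equation}\label{WW}
\E\big[\wt W_k(s)\overline{\wt W_l(s)}\big]=\frac{\lambda_\ep}{2\ep|s+\gamma|^2}\Big[\delta_{kl}\Gamma_\ep\wt J_k(2\ep)-C^2\wt J_k(s)\overline{\wt J_l(s)}\Big].
\end{equation}
The protocol enters this formula only through $\lambda_\ep$.

Plancherel's theorem reads $\langle Y^2\rangle_\ep=(\ep/\pi)\int\E|\wt Y(\ep+\ii\omega)|^2d\omega$. Introduce the probability measure
\[
d\mu=\frac{\gamma\,d\omega}{\pi(\gamma^2+\omega^2)},
\]
with the convention that functions of $s$ are evaluated at $\ii\omega$ in integrals against $\mu$. The Fourier transform of $\mu$ is $\e^{-\gamma|t|}$. Dominated convergence in (\ref{WW}) thus gives
\begin{equation}\label{W2}
\lim_{\ep\to0}\frac{\langle W_k^2\rangle_\ep}{\langle N_k\rangle_\ep}=\SP-\frac{C}{2\pi_k}\int|\wt J_k|^2d\mu=\Sigma_k^0 .
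\end{equation}

\subsection{Rate-modulated Poisson insertion}\label{sec:lin}

We next construct the protocols that will show our feedback bounds to be sharp. Fix $0<\eta<1$ and a set $\cS$ of targets. Choose a real filter $r\in L^2(0,\infty)$ with $\wt r$ bounded in $\re s>0$, and a base rate $\nu\ge1$ such that
\begin{equation}\label{rcond}
\|r\|_2^2\le\nu^{1-\eta}.
\end{equation}
Insert particles with the stochastic intensity $u(t)\in[0,2\nu]$ defined by
\begin{equation}\label{u}
u=\nu-\operatorname{clip}(Y),\qquad Y=r*\sum_{l\in\cS}X_l,\qquad X_l=N_l-h_l*u .
\end{equation}
Here $*$ is convolution on $[0,t]$ and $\operatorname{clip}$ is truncation to $[-\nu,\nu]$. This is a Volterra equation with a Lipschitz nonlinearity, so it has a unique continuous solution, determined by the past of the $N_l$ with $l\in\cS$. Take $t_j$ to be the time at which $\int_0^tu$ reaches the $j$th point of a unit Poisson process $\xi$.

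In law, the pairs $(t_j,Z_j)$ arise by predictable thinning of a Poisson random measure. For fixed $t$, both $X_l(t)$ and $Y(t)$ are integrals against the compensated measure. The integrands at $(t',Z)$ are $n_l(t-t';Z)$ and $(r*n_\cS)(t-t';Z)$, where $n_\cS=\sum_{l\in\cS}n_l$. Hence $\E[Y(t)]=0$, and Kunita's inequality \cite[Theorem 4.4.23]{App09} gives, for $p\ge2$,
\[
\E|Y(t)|^p\le K_p\Big\{\big(2\nu\,\E\|r*n_\cS\|_2^2\big)^{p/2}+2\nu\,\E\|r*n_\cS\|_p^p\Big\}.
\]
The function $n_\cS$ is bounded by $C$ and supported on an interval of length $\max_dS_d$. Young's inequality therefore bounds the right-hand side by $K_p\nu^{p/2}\|r\|_2^p\le K_p\nu^{p-p\eta/2}$. Taking $p=8/\eta$, we find that the truncation error $\chi=Y-\operatorname{clip}(Y)$ satisfies
\begin{equation}\label{chi}
\E[\chi(t)^2]\le\nu^{2-p}\,\E|Y(t)|^p\le K_\eta\nu^{-2}
\end{equation}
for all $t$. In particular $|\lambda_\ep-\nu|\le K_\eta/\nu$, so (\ref{u}) defines a protocol for large $\nu$.

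Equation (\ref{u}) gives
\[
N_k(t)=\nu\int_0^th_k+(X_k-h_k*Y)(t)+(h_k*\chi)(t).
\]
The first term converges to a constant and the last is controlled by (\ref{chi}). For the middle term, the isometry for compensated integrals shows that $\E[\wt X_k\overline{\wt X_l}]$ is $\lambda_\ep/2\ep$ times (\ref{nn}). Applying Plancherel's theorem and letting $\ep\to0$, we obtain for $\nu\ge K_\eta$
\begin{equation}\label{lin}
\sqrt{\Sigma_k}\le\sqrt{\Xi_k}+\frac{K_\eta}{\nu},\qquad
\Xi_k=\SP\sum_{l=1}^M\frac{\pi_l}{\pi_k}\int\big|\delta_{kl}-\mathbf 1_{\{l\in\cS\}}\wt h_k\wt r\big|^2d\mu .
\end{equation}

\section{Bounds on the Fano factors at every insertion rate}

\subsection{Open-loop insertion}

For an open-loop protocol, $B_k$ is a function of $\xi$ and $\E[W_k(t)\,|\,\xi]=0$. Hence
\begin{equation}\label{ol}
\Var_\ep[N_k]=\langle W_k^2\rangle_\ep+\Var_\ep[B_k],
\end{equation}
and $\Sigma_k\ge\Sigma_k^0$ by (\ref{W2}). We now minimize the last term over open-loop protocols with $\E[I(T)]/T\to\lambda$.

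Let $R(t)=\int_0^\infty h_k(a)h_k(a+|t|)da$. This function is continuous and decays exponentially. By (\ref{prod}), its Fourier transform is
\[
|\wt h_k(\ii\omega)|^2=\frac{C^2\pi_k^2}{\gamma^2+\omega^2}\prod_{n\ge1}\left[\frac{\alpha_n^2}{\beta_n^2}+\frac{1-\alpha_n^2/\beta_n^2}{1+\omega^2/\alpha_n^2}\right].
\]
Since $\alpha_n\le\beta_n$, each factor is a completely monotone function of $\omega^2$, and so is the product. By Bernstein's theorem it is a positive mixture of centered Gaussians. The same is then true of $R$.

Cohn and Kumar \cite[Section 9]{CK07} proved that, for any pair potential that is completely monotone in the squared distance, equal spacing minimizes the energy among periodic subsets of the line with a given density $\rho$. For any such set, the sum of $R(t-t')$ over ordered pairs of points, diagonal included, is therefore at least
\begin{equation}\label{CK}
\mathcal E(\rho)=\rho\sum_{n\in\mathbb Z}R(n/\rho)=\rho^2\sum_{n\in\mathbb Z}|\wt h_k(2\pi\ii n\rho)|^2
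\end{equation}
per unit length. The second equality is Poisson summation. Repeated points are allowed because $R$ is continuous, and $\mathcal E$ is continuous on $(0,\infty)$.

To apply this to a random protocol, take $T$ large, put $g=\sqrt T$, and define
\[
B^T(t)=\sum_{t_j\le T}h_k(t-t_j),\qquad \mathcal R=\int_0^\infty B^T(t)^2dt=\sum_{t_i,t_j\le T}R(t_i-t_j).
\]
Since $\int_0^{T+g}B^T\ge cI(T)$, the Cauchy--Schwarz inequality gives $I(T)^2\le KT\mathcal R$. Place $n$ independent copies of the insertion pattern on $[0,T]$ in a row, each followed by a gap $g$, and repeat the row periodically. If the $i$th copy has $I_i$ points and energy $\mathcal R_i$, then the interaction between different blocks in one period is at most
\[
K\e^{-cg}\sum_iI_i^2\le KT\e^{-cg}\sum_i\mathcal R_i .
\]
Apply (\ref{CK}) and let $n\to\infty$. The law of large numbers yields
\[
(1+KT\e^{-cg})\,\E[\mathcal R]\ge(T+g)\,\mathcal E\Big(\frac{\E[I(T)]}{T+g}\Big).
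\]
On the other hand, $B_k\ge B^T\ge0$ implies
\[
\int_0^{T+g}B_k^2\,dt\ge\mathcal R-K\e^{-cg}I(T)^2\ge(1-KT\e^{-cg})\mathcal R .
\]
The lower limit of the time average of $\E[B_k^2]$ is thus at least $\mathcal E(\lambda)$. Discounted averages are mixtures of time averages, so $\liminf\langle B_k^2\rangle_\ep\ge\mathcal E(\lambda)$ as well.

For $t_j=(j-1)/\lambda$, the function $B_k$ approaches a periodic function with mean square $\mathcal E(\lambda)$, so equality holds. For Poisson insertion $\Var_\ep[B_k]\to\lambda R(0)$, which gives $\Sigma_k=\SP$. Together with (\ref{mean}), (\ref{W2}) and (\ref{ol}), these facts prove the first result.

\begin{theorem}\label{thm1}
Every open-loop protocol with $\E[I(T)]/T\to\lambda\in(0,\infty)$ satisfies
\begin{equation}\label{per}
\Sigma_k\ge\Sigma_k^{\rm per}(\lambda):=\Sigma_k^0+\frac{C\gamma\lambda}{\pi_k}\sum_{n\ne0}\frac{|\wt J_k(2\pi\ii n\lambda)|^2}{\gamma^2+4\pi^2n^2\lambda^2},\qquad k=1,\dots,M.
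\end{equation}
Periodic insertion gives equality for all $k$, and $\Sigma_k^0<\Sigma_k^{\rm per}(\lambda)\le\SP$.
\end{theorem}

The last term of (\ref{per}) is $O(\e^{-c\sqrt\lambda})$ as $\lambda\to\infty$, by (\ref{Jest}). It measures the oscillation of $\E[N_k(t)]$ within an insertion period. Formula (\ref{S0}) corresponds to averaging the instantaneous variance over a period, which leaves this oscillation out.

\subsection{A sum rule for arbitrary feedback}

With feedback, $B_k$ can partly cancel $W_k$. However, one input has to serve all the targets. Let $\cS$ be a set of $m\ge1$ targets, whose Fano factors we may assume to be finite, and put $\mathcal N_k(t)=N_k(t)-\lambda_\ep\int_0^th_k$. Since $\int_0^th_k$ converges and $\lambda_\ep$ is bounded, $\langle\mathcal N_k^2\rangle_\ep=\Var_\ep[N_k]+o(1)$. By (\ref{dec}),
\[
\wt{\mathcal N}_k(s)=\wt W_k(s)+\frac{C\wt J_k(s)}{s+\gamma}\Big[\sum_j\e^{-st_j}-\frac{\lambda_\ep}{s}\Big].
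\]
Divide by $\wt J_k(2\ep)^{1/2}$ and regard both sides as vectors indexed by $k\in\cS$. The last term is a multiple of the deterministic vector $w_k=\wt J_k(s)/\wt J_k(2\ep)^{1/2}$. The orthogonal projection onto $w^\perp$, which has rank $m-1$, removes this term. It also removes the rank-one part of the covariance (\ref{WW}). Since projections do not increase length,
\[
\sum_{k\in\cS}\frac{\E|\wt{\mathcal N}_k(s)|^2}{\wt J_k(2\ep)}\ge\frac{(m-1)\lambda_\ep\Gamma_\ep}{2\ep|s+\gamma|^2}.
\]
Integrating over $\omega$ and using (\ref{mean}) gives
\[
\sum_{k\in\cS}\frac{\langle\mathcal N_k^2\rangle_\ep}{\langle N_k\rangle_\ep}\ge(m-1)\frac{\Gamma_\ep(\gamma+2\ep)}{2C(\gamma+\ep)}\longrightarrow(m-1)\SP .
\]

To see that the constant cannot be improved, let $\pi_\cS=\sum_{k\in\cS}\pi_k$ and use the protocol of section \ref{sec:lin} with
\[
\wt r(s)=\frac{s+\gamma}{C\pi_\cS(1+s)^2},\qquad \wt h_k(s)\wt r(s)=\frac{\wt J_k(s)}{\pi_\cS(1+s)^2}.
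\]
First let $\nu\to\infty$, so that (\ref{rcond}) holds and the error in (\ref{lin}) disappears. Then let $\gamma\to0$, so that $\mu$ concentrates at $\omega=0$. With $\theta_k=\pi_k/\pi_\cS$ we get, for $k\in\cS$,
\[
\Xi_k\to\SP\big[(1-\theta_k)^2+\theta_k(1-\theta_k)\big]=\SP(1-\theta_k).
\]
These limits sum to $(m-1)\SP$, which completes the proof of the second result.

\begin{theorem}\label{thm2}
For every protocol and every nonempty set $\cS$ of targets,
\begin{equation}\label{sum}
\sum_{k\in\cS}\Sigma_k\ge(|\cS|-1)\frac{C+1}{2}.
\end{equation}
As $\gamma\to0$ with the other model parameters fixed, the infimum of the left-hand side over all protocols converges to the right-hand side.
\end{theorem}

In particular, at most one synapse can have a Fano factor below $(C+1)/4$.

\section{Calculation of the minimal Fano factor}

We now determine how far that one Fano factor can be reduced. Fix a target $k$ and set $x_0=0$. Given $\Lambda_0\in(1,\infty)$ and $\Lambda_1,\dots,\Lambda_{k-1}\in(1,\infty]$, let $\Sigma_k^*$ be the infimum of $\Sigma_k$ over all protocols satisfying
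\begin{equation}\label{con}
\lambda\le\gamma\Lambda_0,\qquad \Sigma_l\le\Lambda_l\quad(1\le l<k).
\end{equation}
Indices with $\Lambda_l=\infty$ are omitted from all the formulas below. We consider the limit $\ell:=\min_{0\le l<k}\ln\Lambda_l\to\infty$ with the model parameters fixed. Throughout the section, $\eta\in(0,1/4)$ is a fixed number that is sent to zero at the end.

\subsection{Effective delay}

Define
\begin{equation}\label{tau}
\varphi(\omega)=\max_{0\le l<k}\left[(x_k-x_l)\sqrt{\frac{|\omega|}{2D}}-\frac12\ln\Lambda_l\right]_+,\qquad
\tau=\frac1\pi\int_{-\infty}^\infty\frac{\varphi(\omega)}{\omega^2}d\omega .
\end{equation}
If only the $l$th term is kept in the maximum, the integral gives
\begin{equation}\label{taul}
\tau_l=\frac{2(x_k-x_l)^2}{\pi D\ln\Lambda_l}.
\end{equation}
In general $\max_l\tau_l\le\tau\le\sum_l\tau_l$, so $c/\ell\le\tau\le K/\ell$. Also $\varphi(\omega)=0$ for $|\omega|\le c\ell^2$.

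Introduce the outer function
\begin{equation}\label{Theta}
\Theta(s)=\exp\left(\frac1\pi\int_{-\infty}^\infty\frac{s\,\varphi(\omega)}{s^2+\omega^2}d\omega\right),\qquad \re s>0 .
\end{equation}
It is analytic, positive on the real axis, and $\ln|\Theta|$ is the Poisson integral of $\varphi$. (See \cite{Gar07} for the Hardy space facts used here.) Since $\varphi$ is even and nondecreasing in $|\omega|$, it is a positive mixture of indicators of sets $\{|\omega|>b\}$. The mass that a Poisson kernel assigns to such a set is least when the kernel is centered at zero. Thus $|\Theta(\sigma+\ii\omega)|\ge\Theta(\sigma)$ for $\sigma>0$.

It follows that, for every $f\in L^2(0,\infty)$,
\[
\Theta(\sigma)^2\int|\wt f(\sigma+\ii\omega)|^2d\omega\le\int\e^{2\varphi(\omega)}|\wt f(\ii\omega)|^2d\omega .
\]
Indeed, if $\varphi$ is replaced by $\min(\varphi,n)$, then $\Theta$ is bounded and $\Theta\wt f$ belongs to the Hardy space $H^2$. Its norm on a vertical line is then at most its boundary norm. Monotone convergence removes the truncation.

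Now take $\sigma=\ell^{3/2}$. Because $\varphi$ vanishes for $|\omega|\le c\ell^2$, equation (\ref{Theta}) gives $\ln\Theta(\sigma)\ge\sigma\tau/(1+K/\ell)$. We also have $\sigma\tau\ge c\sqrt\ell$ and $\int_0^t|f|^2\le\e^{2\sigma t}\int_0^\infty\e^{-2\sigma a}|f(a)|^2da$. By Plancherel's theorem, for all sufficiently large $\ell$,
\begin{equation}\label{delay}
\int_0^{(1-\eta)\tau}|f(a)|^2da\le\e^{-c\eta\sqrt\ell}\int\e^{2\varphi(\omega)}|\wt f(\ii\omega)|^2d\omega .
\end{equation}

\subsection{Lower bound for all protocols}

We show that a protocol cannot respond appreciably at target $k$ within time $(1-\eta)\tau$, and then calculate the noise that accumulates in the meantime. Consider a protocol satisfying (\ref{con}). Since $\tau\to0$, we may assume $\Sigma_k\le1$. Below, $\ep$ is sufficiently small for the given protocol, but the constants do not depend on the protocol.

Let $U$ be an independent exponential time of rate $2\ep$. For a random variable $G$, let $\Pi G=G-\E[G\,|\,U,\mathcal F_U]$ be the part that cannot be predicted at time $U$. The operator $\Pi$ is an orthogonal projection that annihilates constants. Hence any process $Y$ independent of $U$ satisfies
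\begin{equation}\label{proj}
\E\big[(\Pi Y(U+a))^2\big]\le\E\big[(Y(U+a)-\langle Y\rangle_\ep)^2\big]\le\e^{2\ep a}\Var_\ep[Y],\qquad a\ge0.
\end{equation}

\paragraph{The response of the protocol}
Put $B_0(t)=C\sum_{t_j\le t}\e^{-\gamma(t-t_j)}$, so that $B_l=J_l*B_0$ for $l\ge1$. Equations (\ref{dec}), (\ref{mean}), (\ref{W2}) and (\ref{con}) give
\begin{equation}\label{Bvar}
\Var_\ep[B_k]\le K\lambda_\ep,\qquad \Var_\ep[B_l]\le K\lambda_\ep\Lambda_l
\end{equation}
for $1\le l<k$. The second bound also holds for $l=0$. To see this, fix $a_*$ with $h_k(a_*)>0$. Since $\e^{\gamma a}h_k(a)$ is nondecreasing, $B_0(t)\le KB_k(t+a_*)$. Therefore
\[
\langle B_0^2\rangle_\ep\le K\langle B_k^2\rangle_\ep\le K(\lambda_\ep+\lambda_\ep^2)\le K\lambda_\ep\Lambda_0 .
\]
This step is what allows us to constrain only the mean rate, and so to include protocols with rare, very large batches.

Define the random functions $f_l(a)=\e^{-\gamma a}\Pi B_l(U+a)$ for $a\ge0$. By (\ref{proj}), $\E\|f_l\|_2^2\le K\Var_\ep[B_l]$. The values of $B_0$ up to time $U$ are annihilated by $\Pi$, and $\Pi$ commutes with convolution. Consequently
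\[
\wt f_l(\ii\omega)=\wt J_l(\gamma+\ii\omega)\wt f_0(\ii\omega),\qquad \wt J_0:=1 .
\]
Since $\re\sqrt{\gamma+\ii\omega}\ge\sqrt{|\omega|/2}$, estimate (\ref{Jest}) implies
\[
|\wt f_k(\ii\omega)|\le K\e^{-(x_k-x_l)\sqrt{|\omega|/2D}}\,|\wt f_l(\ii\omega)|,\qquad 0\le l<k .
\]
By the definition of $\varphi$, this means that
\[
\e^{2\varphi}|\wt f_k|^2\le|\wt f_k|^2+K\sum_{0\le l<k}\Lambda_l^{-1}|\wt f_l|^2 .
\]
By (\ref{Bvar}), the expected integral of the right-hand side is at most $K\lambda_\ep$. Apply (\ref{delay}) to each realization of $f_k$ and take expectations. We conclude that there is a deterministic time $a\in[(1-2\eta)\tau,(1-\eta)\tau]$, possibly depending on $\ep$, such that
\begin{equation}\label{resp}
\E\big[(\Pi B_k(U+a))^2\big]\le\frac{K\lambda_\ep\e^{-c\eta\sqrt\ell}}{\eta\tau}=o(\tau)\langle N_k\rangle_\ep .
\end{equation}

\paragraph{The accumulated noise}
Condition on $U=t$. Let $\zeta_j$ be $n_k(t+a-t_j;Z_j)$ minus its conditional expectation given $t_j$ and the history of $Z_j$ up to age $(t-t_j)_+$. Then $W_k(t+a)-\sum_j\zeta_j$ is $\mathcal F_t$-measurable, because its terms with $t_j>t$ vanish. Property (P2) gives $\E[\zeta_j\,|\,\mathcal F_t]=0$, so $\Pi W_k(t+a)=\sum_j\zeta_j$. By (P1) the $\zeta_j$ are orthogonal. Keeping only the terms with $t_j\le t$ and averaging over $U$, we obtain
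\[
\E\big[(\Pi W_k(U+a))^2\big]\ge\lambda_\ep\wt V(2\ep),\qquad V(b)=\E\Var[n_k(b+a)\,|\,Z(b)].
\]

There are two contributions to $V$. Each resource already in the target contributes the variance $\e^{-\gamma a}(1-\e^{-\gamma a})$. A particle that is still moving is captured by target $k$ during the next time $a$ with some conditional probability $P\le K\sqrt a$. The conditional second moment of $n_k(b+a)$ is then at least $C^2\e^{-2\gamma a}P$, and its conditional mean is at most $CP$. Hence
\[
V(b)\ge\e^{-\gamma a}(1-\e^{-\gamma a})h_k(b)+C^2(1-K\sqrt a)\int_b^{b+a}J_k(t)dt .
\]
The Laplace transform of the last integral at $2\ep$ is at least
\[
a\int_a^\infty\e^{-2\ep t}J_k(t)dt\ge a\big(\wt J_k(2\ep)-K\sqrt a\big).
\]
Using $C\wt J_k(2\ep)\ge\gamma\wt h_k(2\ep)$ and (\ref{mean}), we arrive at
\begin{equation}\label{noise}
\E\big[(\Pi W_k(U+a))^2\big]\ge(1-K\sqrt a)(C+1)\gamma a\,\langle N_k\rangle_\ep .
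\end{equation}

Finally, apply (\ref{proj}) to $N_k=W_k+B_k$, and use the triangle inequality with (\ref{resp}) and (\ref{noise}). Letting $\ep\to0$ gives, uniformly over protocols,
\begin{equation}\label{lower}
\Sigma_k\ge(1-2\eta-o(1))(C+1)\gamma\tau .
\end{equation}

\subsection{An asymptotically optimal protocol}

Define $\varphi_\eta$, $\tau^{(\eta)}$ and $\Theta_\eta$ by (\ref{tau}) and (\ref{Theta}), with each $x_k-x_l$ multiplied by $1+\eta$ and each $\ln\Lambda_l$ by $1-2\eta$. Rescaling $\omega$ shows that
\[
\tau^{(\eta)}=\frac{(1+\eta)^2}{1-2\eta}\,\tau .
\]
We use the protocol of section \ref{sec:lin} with $\cS=\{k\}$, $\nu=\gamma\Lambda_0/2$ and
\begin{equation}\label{opt}
\wt r(s)=\frac{F(s)}{\wt h_k(s)},\qquad F(s)=\frac{1}{\Theta_\eta(\gamma)\Theta_\eta(s)} .
\end{equation}
The Poisson integral of $\sqrt{|\omega|/2}$ is $\re\sqrt s$. Since $\varphi_\eta$ dominates zero and each term in its definition, we have $|F|\le1/\Theta_\eta(\gamma)\le1$ and
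\begin{equation}\label{Fest}
|F(s)|\le\Lambda_l^{1/2-\eta}\,\e^{-(1+\eta)(x_k-x_l)\re\sqrt{s/D}},\qquad 0\le l<k .
\end{equation}

The case $l=0$, combined with (\ref{Jest}), gives
\[
|\wt r(s)|\le K\Lambda_0^{1/2-\eta}(1+|s|)^{3/2}\e^{-\eta x_k\sqrt{|s|/2D}} .
\]
Thus $\wt r$ is bounded and lies in $H^2$. By the Paley--Wiener theorem it is the transform of a function $r\in L^2(0,\infty)$, which is real because $\wt r$ is real on the real axis. Moreover $\|r\|_2^2\le K_\eta\Lambda_0^{1-2\eta}$, so (\ref{rcond}) holds for large $\ell$.

The rate constraint holds because $u\le2\nu=\gamma\Lambda_0$. For $1\le l<k$, estimates (\ref{Jest}) and (\ref{Fest}) give $|\wt h_l\wt r|=|F\wt J_l/\wt J_k|\le K\Lambda_l^{1/2-\eta}$. By (\ref{lin}), $\Sigma_l\le K_\eta\Lambda_l^{1-2\eta}\le\Lambda_l$ for large $\ell$. All the constraints (\ref{con}) are therefore met.

It remains to estimate $\Sigma_k$. Since $F$ is bounded and analytic, $\int F\,d\mu=F(\gamma)=\Theta_\eta(\gamma)^{-2}$. Hence
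\[
\frac{\Xi_k}{\SP}=\int|1-F|^2d\mu\le1-\Theta_\eta(\gamma)^{-2}\le2\ln\Theta_\eta(\gamma)\le2\gamma\tau^{(\eta)} .
\]
The error in (\ref{lin}) is at most $K_\eta\e^{-\ell}=o(\sqrt\tau)$, so
\begin{equation}\label{upper}
\Sigma_k\le\left(\frac{(1+\eta)^2}{1-2\eta}+o(1)\right)(C+1)\gamma\tau .
\end{equation}
As $\eta$ is arbitrary, (\ref{lower}) and (\ref{upper}) establish our main result.

\begin{theorem}\label{thm3}
Fix the model parameters and a target $k$. As $\min_{0\le l<k}\Lambda_l\to\infty$, the infimum of $\Sigma_k$ over all protocols satisfying (\ref{con}) is
\begin{equation}\label{main}
\Sigma_k^*=(1+o(1))(C+1)\gamma\tau,
\end{equation}
with $\tau$ given by (\ref{tau}). The convergence is uniform in the individual $\Lambda_l$. This value is attained to leading order by a protocol that observes only $N_k$ and whose insertion intensity never exceeds $\gamma\Lambda_0$.
\end{theorem}

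Two special cases follow from (\ref{taul}). If the only constraint is that the insertion rate is at most $\lambda$, then
\begin{equation}\label{log1}
\inf\Sigma_k\sim\frac{2(C+1)\gamma x_k^2}{\pi D\ln(\lambda/\gamma)},\qquad\lambda\to\infty .
\end{equation}
Suppose instead that the only constraint is $\Sigma_l\le\Lambda$ for one target $l<k$. Letting $\Lambda_0\to\infty$, so that $\tau\to\tau_l$, and using the uniformity in (\ref{main}), we find
\begin{equation}\label{log2}
\inf\Sigma_k\sim\frac{2(C+1)\gamma(x_k-x_l)^2}{\pi D\ln\Lambda},\qquad\Lambda\to\infty .
\end{equation}
Consequently, along any sequence of protocols with $\Sigma_k\to0$, every more proximal synapse satisfies
\[
\ln\Sigma_l\ge(1-o(1))\frac{2(C+1)\gamma(x_k-x_l)^2}{\pi D\,\Sigma_k}.
\]

\section{Discussion}

The expression (\ref{S0}), originally derived for periodic insertion, is the infimum of the Fano factor over all open-loop protocols. Feedback can go below it, but Theorem \ref{thm2} limits the total reduction below the Poisson level $\SP$, over all synapses, to $\SP$ itself. Theorem \ref{thm3} shows that one synapse can be made arbitrarily quiet. The cost is an exponentially large insertion rate, together with exponentially large fluctuations at each synapse closer to the soma.

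The delay in (\ref{log1}) resembles the fastest first passage time of $N$ diffusing particles, which is asymptotic to $x^2/(4D\ln N)$ \cite{Law20}. For $N=\lambda/\gamma$ the effective delay is longer by the factor $8/\pi$. To leading order it does not depend on the drift, the absorption rate, or the positions of the other targets. We close with three remarks on scope.

\subsection*{Finite motor speeds}
Theorem \ref{thm3} is an asymptotic statement about equation (\ref{FP}), and it relies on the short-time behavior of diffusion. We expect the leading term to be accurate only when $\ell$ is large compared with the P\'eclet number $vx_k/D$, a demanding condition in a long axon. In a velocity jump model with bounded speeds there is a positive minimum travel time, and (\ref{Jest}) does not apply. We have not analyzed the crossover between the two descriptions.

\subsection*{Signaling from synapse to soma}
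The protocols of section \ref{sec:lin} assume that the soma knows the synaptic counts immediately and exactly. Delayed or noisy retrograde signals restrict the class of protocols, so our lower bounds remain valid, but the feedback bounds may no longer be attained. It would be interesting to combine them with the signaling constraints of \cite{LVP10}.

\subsection*{Other geometries}
The proofs of the open-loop bound $\Sigma_k\ge\Sigma_k^0$ and of Theorem \ref{thm2} use only that the particles are independent and that each has capture densities $J_k$ with $\pi_k>0$. They therefore carry over to branched axons and to velocity jump processes. The exact optimality of periodic insertion was derived from the product formula (\ref{prod}), and we do not know whether it holds on a tree.

\end{document}
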